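\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{examp}{Example}
\newcommand{\tp}{\intercal}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\am}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\VVEC}{vec}

\begin{document}

\title{{\LARGE Dynamic Teams and Decentralized Control Problems with Nearly Substitutable Actions: Linear Optimality Is Undecidable and Can Hold on Any Closed Set}}
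\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asghari and Nayyar proved that linear strategies are optimal in LQG dynamic teams and decentralized control problems with substitutable actions. This paper studies both problems when substitution has an arbitrarily small price. For every closed set $\mathcal{C}\subseteq\rr^k$, we construct a finite LQG team that satisfies their assumption and whose matrices are affine in a parameter $\theta\in\rr^k$. Once the substituting members pay any positive quadratic price for their effort, a linear strategy is optimal if and only if $\theta\in\mathcal{C}$. Outside $\mathcal{C}$ the optimal cost is zero and is not attained, while the best linear cost remains a positive constant. If the complement of $\mathcal{C}$ is effectively open, the coefficients are integers. Consequently, no algorithm decides whether a finite LQG team with rational data has a linear optimal strategy, has any optimal strategy, or has the same optimal cost as its partially nested expansion. The first of these questions is $\Pi^0_1$-complete. We obtain the same regions of linear optimality for time-invariant, three-step decentralized LQG control problems in which only the sum of the actions matters, apart from an arbitrarily small effort cost. In both constructions the cost is convex but not strictly convex in the actions, and different members share the same observation noise.
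\end{abstract}

\section{Introduction}

Witsenhausen's counterexample \cite{wit} showed that a linear quadratic Gaussian (LQG) team need not have a linear optimal strategy. A long line of work has since tried to identify the teams that do. Sufficient conditions include partial nestedness \cite{hochu}, stochastic nestedness \cite{yuksel}, the absence of certain cross terms in the cost \cite{bansal}, and the possibility of implementing the optimal actions of a partially nested expansion \cite{chu}. For Witsenhausen's own two-parameter family, the region of affine optimality was recently characterized in \cite{luli}.

Asghari and Nayyar \cite{an} found a condition of a different kind. In their teams, whenever a member lacks the information of one of its precedents, another member has that information and can reproduce the effect of the first member's action. They called this substitutability and proved that it makes linear strategies optimal. It is natural to ask whether their condition, together with the earlier ones, can be completed to a test for linear optimality, at least for teams that almost satisfy it.

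We show that it cannot. We take teams that satisfy the assumption of \cite{an} exactly and charge the substituting members a price $\rho$ for their effort. At $\rho=0$, linear strategies are optimal for all values of the other parameters. At every $\rho>0$, the set of parameters for which they are optimal can be any prescribed closed set, and membership in it can be undecidable. The teams have two stages, scalar observations and actions, and three Gaussian random variables. We then prove the corresponding result for the decentralized control model of \cite{an}. Both constructions use combinations of actions that cancel in the cost, so the cost is not strictly convex.

Earlier hardness results for Witsenhausen's problem concern discrete versions in which the distributions are part of the input \cite{pt,olshevsky}. Closer in spirit are the undecidability of network coding \cite{li} and the uncomputability of Gaussian network capacity \cite{capacity}. Those problems allow unbounded alphabets or block lengths, whereas each member of our teams acts once. Our proof borrows the linearity test of Blum, Luby and Rubinfeld \cite{blr}, the quantizing strategies of Mitter and Sahai \cite{mitter}, and the Diophantine representation of recursively enumerable sets \cite{davis}. Using a periodic function to carry Diophantine problems into analysis goes back to Richardson \cite{richardson}, and the form of our main statement is modeled on universality theorems such as Mn\"ev's \cite{mnev}. The main work is to force a team to quantize using only penalties that vanish when nobody acts, and then to prove \emph{exact} optimality of a linear strategy when those penalties cannot be avoided.

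\subsection{Notation}
The vector obtained by stacking $X,Y,\ldots$ is $\VVEC(X,Y,\ldots)$. The Euclidean norm is $|\cdot|$, and $\|S\|=(\ee[S^2])^{1/2}$ for a random variable $S$. The letters $x,y,v$ denote independent $\mathcal{N}(0,1)$ random variables. All functions are Borel measurable. The letter $C$ denotes an absolute constant whose value may change between occurrences. A subset of $\rr^k$ is \emph{effectively open} if it is the union of a recursively enumerable family of open balls with rational centers and radii. A decision problem is $\Pi^0_1$-complete if its negative instances are recursively enumerable and the complement of the halting problem many-one reduces to it.

\section{Dynamic Team with Nearly Substitutable Actions}\label{sec:team}

\subsection{Team Model and Information Structure}
We use the model of \cite{an}. A zero-mean Gaussian vector $\Xi$ with positive definite covariance is drawn, and members $1,\ldots,n$ act in order. The observation and action of member $i$ are
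\begin{equation}
Z^i=H^i\Xi+\sum_{j<i}D^{ij}U^j,\qquad U^i=g^i(Z^i).
\end{equation}
We set $D^{ij}=0$ for $j\ge i$. The team strategy $\mathbf{g}=(g^1,\ldots,g^n)$ is linear, or affine, if every rule $g^i$ is. We admit all strategies whose actions are square integrable. The lower bounds in Theorems \ref{thm:team} and \ref{thm:control} do not use this restriction. The cost in \cite{an} is $\ee|M\Xi+NU|^2$, where $U=\VVEC(U^1,\ldots,U^n)$ and $N=[N^1\ \cdots\ N^n]$.

\subsection{Substitutability Assumption}
Member $s$ is a \emph{precedent} of member $t$ if there is a path from $s$ to $t$ in the graph that has an edge $j\to i$ whenever $D^{ij}\neq0$. If in addition $Z^s$ is not a sub-vector of $Z^t$, then $(s,t)$ is a \emph{critical pair}.

\begin{assum}[{\cite[Assumption 1]{an}}]\label{as:team}
Every critical pair $(s,t)$ has a substituting member $l$. This means that $Z^s$ is a sub-vector of $Z^l$, and that for each $u^t$ some $u^l$ satisfies $N^lu^l=N^tu^t$ and $D^{ml}u^l=D^{mt}u^t$ for all $m$.
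\end{assum}

Choose a substituting member for each critical pair and let $\mathcal{S}$ be the set of chosen members.

\begin{pb}\label{pb:team}
Given a team satisfying Assumption \ref{as:team} and a price $\rho\geq0$, minimize
\begin{equation}\label{eq:cost}
\JJ(\mathbf{g})=\ee^{\mathbf{g}}\Big[\,|M\Xi+NU|^2+\rho\sum_{l\in\mathcal{S}}|U^l|^2\Big].
\end{equation}
\end{pb}

The \emph{optimal cost} is $\JJ^*=\inf_{\mathbf{g}}\JJ(\mathbf{g})$, and a strategy is optimal if it attains $\JJ^*$. The case $\rho=0$ is the problem of \cite{an}. For $\rho>0$ we still have an ordinary LQG team, since the effort term amounts to extra rows of $N$ with entries $\sqrt\rho$.

\subsection{Partially nested expansion of the information structure}

\begin{pb}\label{pb:exp}
Minimize \eqref{eq:cost} when each member also receives the observations of all its precedents.
\end{pb}

This problem is partially nested, and its optimal cost is a lower bound on $\JJ^*$. The proofs of linear optimality in \cite{an,chu} work by showing that the bound is attained. The same relaxation is used to bound constrained problems in \cite{linbitar}.

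\subsection{Main Results}
We consider families of teams in which only $N$ varies:
\begin{equation}\label{eq:family}
N(\theta)=N_0+\theta_1N_1+\cdots+\theta_kN_k,\qquad\theta\in\rr^k.
\end{equation}

\begin{theo}\label{thm:team}
Let $\OO\subseteq\rr^k$ be open. There is a family \eqref{eq:family}, with $\Xi\sim\mathcal{N}(0,I_3)$ and scalar observations and actions, that satisfies Assumption \ref{as:team} for all $\theta$ with a fixed set $\mathcal{S}$ and has the following properties. For every $\rho>0$, with $\kappa=\rho/(1+\rho)$:
\begin{enumerate}
\item For every $\theta$, the least cost of an affine strategy in Problem \ref{pb:team} is $\kappa$, and a linear strategy attains it. The optimal cost of Problem \ref{pb:exp} is $0$.
\item If $\theta\notin\OO$, then $\JJ^*=\kappa$. In particular, a linear strategy is optimal.
\item If $\theta\in\OO$, then $\JJ^*=0$ and no strategy is optimal.
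\end{enumerate}
Each of $N_1,\ldots,N_k$ has a single nonzero entry. If $\OO$ is effectively open, all the matrices $H^i,D^{ij},M,N_0,\ldots,N_k$ can be taken to have integer entries. For a general open set, all entries except one real entry of $N_0$ can be taken to be integers that depend only on $k$.
\end{theo}

The next result is a converse. It shows that the sets allowed in Theorem \ref{thm:team} cannot be more general, and it bounds the difficulty of deciding linear optimality.

\begin{theo}\label{thm:converse}
Consider LQG teams with cost \eqref{eq:cost}, with or without Assumption \ref{as:team}.
\begin{enumerate}
\item For every family \eqref{eq:family} and every $c\in\rr$, the set $\{\theta:\JJ^*<c\}$ is open. It is effectively open if $c$ and all the data are rational.
\item The teams with rational data that have no linear optimal strategy form a recursively enumerable set.
\end{enumerate}
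\end{theo}

\begin{cor}\label{cor:undec}
There is a single family with integer coefficients and one integer parameter $\theta$, satisfying Assumption \ref{as:team}, such that for each fixed $\rho>0$ none of the following questions is decidable:
\begin{enumerate}
\item Does Problem \ref{pb:team} have a linear optimal strategy?
\item Does Problem \ref{pb:team} have an optimal strategy?
\item Do Problems \ref{pb:team} and \ref{pb:exp} have the same optimal cost?
\end{enumerate}
For finite LQG teams with rational data, the existence of a linear optimal strategy is $\Pi^0_1$-complete.
\end{cor}

\begin{proof}
Let $\mathcal{H}\subset\zz$ be the halting set and apply Theorem \ref{thm:team} to $\OO=\bigcup_{m\in\mathcal{H}}(m-\frac12,m+\frac12)$. For $\theta\in\zz$, the first two answers are yes exactly when $\theta\notin\mathcal{H}$, and the third is yes exactly when $\theta\in\mathcal{H}$. The last assertion follows by taking $\rho=1$ and using Theorem \ref{thm:converse}.
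\end{proof}

\subsection{Proof of Theorem \ref{thm:team}}\label{sec:proof}
One member of the team will have to estimate $x$ from a noisy observation of another member's action. The rest of the team is a network of tests, all of which are passed if nobody acts. To send a useful signal and still pass the tests, the members must quantize their observations, and the ratios of their gains must form an integer certificate that $\theta\in\OO$. Until the last step we assume that $\OO$ is effectively open.

\subsubsection{Arithmetic description of $\OO$}
A \emph{basic equation} in real variables $a_1,\ldots,a_r$ has one of the forms $a_j=1$, $a_i+a_j=a_l$ or $a_ia_j=a_l$.

\begin{lem}\label{lem:arith}
There are integers $r\ge k$ and $d\geq1$, a finite system of basic equations, and a set $\II\subseteq\{k+1,\ldots,r\}$ with the following properties.
\begin{enumerate}
\item If $\theta\in\OO$, the system has a solution with $a_j=\theta_j$ for $j\le k$ and $a_j\in\zz$ for $j\in\II$.
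\item Let $s\geq2$ and $|a_j|\le s$ for all $j$. Suppose that every equation holds to within $s^{-d}$, that $|a_j-\theta_j|\le s^{-d}$ for $j\le k$, and that $a_j$ is within $s^{-d}$ of an integer for $j\in\II$. Then $\theta\in\OO$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal{E}$ be the set of $e=(q,p,m)\in\zz\times\zz^k\times\zz$ such that $q,m\geq1$ and the ball with center $p/q$ and radius $m/q$ belongs to the family defining $\OO$. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{davis} says that every recursively enumerable set of integer tuples is the projection of the integer zero set of a polynomial with integer coefficients. So there is such a polynomial $\Phi_1$ with $e\in\mathcal{E}$ if and only if $\Phi_1(e,z)=0$ for some integer vector $z$. Put
\[
\Phi_2(\theta,e,u)=|q\theta-p|^2+1+u^2-m^2 .
\]
The set $\mathcal{E}$ is closed under multiplication by positive integers. Hence, if $\theta\in\OO$, the equations $\Phi_1=\Phi_2=0$ have a solution with $e,z$ integral and $u$ real.

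Take as variables the coordinates of $\theta,e,z,u$ and all intermediate values in an evaluation of $\Phi_1$ and $\Phi_2$. Each step of the evaluation is a basic equation, and the condition $a_j=0$ can be written $a_j+a_j=a_j$. Let $\II$ index the coordinates of $e$ and $z$. This gives part 1.

For part 2, round the variables in $\II$ to integers and replace $a_1,\ldots,a_k$ by $\theta$. Each step of the evaluation multiplies the accumulated error bound by at most a fixed power of $s$. So $|\Phi_1|$ and $|\Phi_2|$ are at most $s^{d_0-d}$ at the new point, where $d_0$ depends only on the system. Take $d=d_0+1$. Then the integer $\Phi_1(e,z)$ is zero, so $e\in\mathcal{E}$. Also $|q\theta-p|^2\le m^2-\frac12$. Thus $\theta\in\OO$.
\end{proof}

\subsubsection{The network of tests}
We introduce the following symbols, called \emph{registers}:
\[
K,\quad K_0,\ldots,K_r,\quad G_0,\ldots,G_{d+5},\quad \Gamma,
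\]
together with two registers $P_e,P'_e$ for each equation $e$ of the form $a_ia_j=a_l$. We abbreviate $G_{d+5}$ to $L$. A member and its action are denoted by the same symbol.

The \emph{first stage} contains, for each $z\in\{x,y\}$, one member $F_z$ and two members $[\beta]_z$, $\am{\beta}_z$ for every register $\beta$. Each of them observes $z$ only. The \emph{second stage} contains a member $[\beta]_v$, observing $v$, for every register. Informally, $[\beta]_z$ multiplies $z$ by a gain $\beta$, the member $F_z$ computes a quantization error, and $\am{\beta}_z$ multiplies that error by $\beta$.

A \emph{residual} is a linear combination of actions whose square will be penalized. The \emph{test} $S\Rightarrow T$ adds a new second-stage member that observes $S+v$, together with the residual given by that member's action minus $T$. The network has the following tests and residuals.

\begin{itemize}
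\item[(T1)] $x\Rightarrow[\beta]_x+[\beta]_v$ and $y\Rightarrow[\beta]_y+[\beta]_v$, for every register $\beta$.
\item[(T2)] The residual $[K_j]_x-\theta_j[K]_x$ for each $j=1,\ldots,k$, the residual $[K_j]_x-[K]_x$ for each equation $a_j=1$, and the residual $[K_i]_x+[K_j]_x-[K_l]_x$ for each equation $a_i+a_j=a_l$.
\item[(T3)] Write $\mathsf{M}_j(\beta,\beta')$ for the test $[K]_x+[K_j]_y\Rightarrow[\beta]_x+[\beta']_y$. We include $\mathsf{M}_0(G_l,G_{l+1})$ for $0\le l\le d+4$. For each equation $e$ of the form $a_ia_j=a_l$, we include $\mathsf{M}_j(L,P_e)$, $\mathsf{M}_i(P_e,P'_e)$ and $\mathsf{M}_l(L,P'_e)$.
\item[(T4)] $[K_0]_x+[\beta]_y\Rightarrow[G_0]_x$ for $\beta\in\{K,K_1,\ldots,K_r\}$.
\item[(T5)] The residuals $F_x$, $F_y$ and $\am{G_1}_y$, and the tests $F_z\Rightarrow\am{\beta}_z+[\beta]_v$ for $z\in\{x,y\}$ and every register $\beta$.
\item[(T6)] $[G_3]_x-\am{G_3}_x\Rightarrow[L]_x-\am{L}_x$.
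\item[(T7)] $[K]_x+[\beta]_y-\am{\beta}_y\Rightarrow\am{L}_x$ for $\beta\in\{K\}\cup\{K_j:j\in\II\}$, and $[K]_y+[K]_x-\am{K}_x\Rightarrow\am{L}_y$.
\item[(T8)] $[G_0]_x\Rightarrow[\Gamma]_x$.
\end{itemize}

One further member, the \emph{estimator}, is not counted as part of the network. It observes $[\Gamma]_x+v$ and applies a rule $h$. Its error is
\[
\mathrm{err}(h)=\ee\big[\big(x-h([\Gamma]_x+v)\big)^2\big].
\]
For use in Section \ref{sec:control}, we allow the actions in the network to be perturbed.

\begin{defn}
A \emph{play} assigns to each member $i$ of the network a rule $g^i$ and a random variable $E^i$. For first-stage members $E^i$ is a function of $(x,y)$, and for the others it is a function of $(x,y,v)$. The action of member $i$, as it enters observations and residuals, is $g^i(Z^i)+E^i$. The \emph{violation} $\VV\in[0,\infty]$ is the sum of the second moments of all residuals and all $E^i$. The play is \emph{unperturbed} if every $E^i$ is zero.
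\end{defn}

Thus the rule $g$ of the member introduced by a test $S\Rightarrow T$ satisfies
\begin{equation}\label{eq:test}
\|g(S+v)-T\|\le2\sqrt{\VV}.
\end{equation}
The following three claims describe the network.

\begin{claim}\label{cl:complete}
If $\theta\in\OO$, then $\VV+\mathrm{err}(h)$ can be made arbitrarily small by an unperturbed play with square integrable actions and a linear rule $h$.
\end{claim}
\begin{proof}
See Appendix \ref{app:complete}.
\end{proof}

\begin{claim}\label{cl:linear}
Suppose $\VV<\infty$. For each register $\beta$, the number $\ee[x[\beta]_x]$ is finite. We call it the \emph{gain} of the register and denote it also by $\beta$. For each $z\in\{x,y,v\}$ there is a constant $c$ with
\[
\|[\beta]_z-\beta z-c\|\le C\sqrt{\VV}.
\]
\end{claim}
\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

\begin{claim}\label{cl:sound}
There is $\varepsilon_0\in(0,1]$, independent of $\theta$, with the following property. If a play has $\VV\le\varepsilon_0$ and $|G_0|\geq1$, then $\theta\in\OO$ and at least one rule $g^i$ is not affine.
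\end{claim}
\begin{proof}
See Appendix \ref{app:sound}.
\end{proof}

\subsubsection{An exact lower bound}
Claim \ref{cl:sound} only limits the size of a gain. Test (T8) converts this into a bound on the estimator's information that is proportional to the violation.

\begin{lem}\label{lem:exact}
Every play and every $h$ satisfy $\mathrm{err}(h)>0$. Moreover, there is $w_0$, independent of $\theta$, such that
\begin{equation}\label{eq:exact}
\mathrm{err}(h)+w_0\VV\geq1
\end{equation}
for every $h$, provided that either $\theta\notin\OO$ or all rules of the play are affine.
\end{lem}

\begin{proof}
Let $S$ be a function of $(x,y)$. The vector $(x,y,S+v)$ has a positive density on $\rr^3$, so $x$ is not a function of $S+v$. This proves the first assertion. If $S$ has finite variance, then for every $\phi$,
\begin{equation}\label{eq:channel}
\ee[(x-\phi(S+v))^2]\geq\frac1{1+\var S}.
\end{equation}
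Indeed, the mutual information between $x$ and $S+v$ is at most $\frac12\log(1+\var S)$, while a mean square error $\epsilon$ requires at least $\frac12\log(1/\epsilon)$ \cite{cover}.

If $\VV>\varepsilon_0$, then \eqref{eq:exact} holds for any $w_0\geq1/\varepsilon_0$. Otherwise Claim \ref{cl:sound} gives $|G_0|<1$, and Claim \ref{cl:linear} gives $\var[G_0]_x\le C$. By \eqref{eq:test} and Claim \ref{cl:linear}, the rule $g$ in (T8) satisfies
\[
\|g([G_0]_x+v)-\Gamma x-c\|\le C\sqrt\VV
\]
for some constant $c$. If $\Gamma\neq0$, apply \eqref{eq:channel} with $\phi=(g-c)/\Gamma$ to get $\Gamma^2\le C\VV$. This also holds if $\Gamma=0$. Claim \ref{cl:linear} now gives $\var[\Gamma]_x\le C_1\VV$ for an absolute constant $C_1$. A second application of \eqref{eq:channel} yields
\[
\mathrm{err}(h)\geq\frac1{1+C_1\VV}\geq1-C_1\VV .
\]
So $w_0=\max\{C_1,1/\varepsilon_0\}$ works.
\end{proof}

\subsubsection{The team}
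Fix a positive integer $w$ with $w^2\geq3w_0$ and let $\Xi=\VVEC(x,y,v)$. Start with the network and the estimator, whose action we call $U^{\mathrm{est}}$. The vector $M\Xi+N(\theta)U$ has one row equal to $x-U^{\mathrm{est}}$, and one row equal to $w$ times each residual. The parameter $\theta_j$ occurs only once, in (T2).

The critical pairs are the pairs $(s,t)$ in which $t$ observes the action of a first-stage member $s$. Such a member $t$ appears in exactly one row, and nobody observes its action. For each critical pair, add a member that observes $Z^s$, is observed by nobody, and whose action is subtracted from the row of $t$. Let $\mathcal{S}$ be the set of added members. They create no new critical pairs, and Assumption \ref{as:team} holds. Each row contains at most three of them. The estimator's row contains exactly one, and that member observes $x$.

The Cauchy--Schwarz inequality gives, for real numbers,
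\begin{equation}\label{eq:price}
\Big(z-\sum_{l=1}^mu_l\Big)^2+\rho\sum_{l=1}^mu_l^2\geq\frac{\rho}{\rho+m}\,z^2,
\end{equation}
with equality when every $u_l=z/(\rho+m)$. A team strategy induces an unperturbed play and a rule $h$. Applying \eqref{eq:price} to each row, and using $\rho/(\rho+3)\geq\kappa/3$, we obtain
\begin{equation}\label{eq:lower}
\JJ(\mathbf{g})\geq\kappa\big(\mathrm{err}(h)+w_0\VV\big).
\end{equation}
By Lemma \ref{lem:exact}, every strategy has positive cost, and its cost is at least $\kappa$ if it is affine or if $\theta\notin\OO$.

The cost $\kappa$ is attained by the linear strategy in which the estimator's substitute plays $x/(1+\rho)$ and everyone else plays zero. If $\theta\in\OO$, let the members of $\mathcal{S}$ play zero and use Claim \ref{cl:complete} to get $\JJ^*=0$. In Problem \ref{pb:exp} the estimator knows $x$, so the cost is zero when it plays $x$ and everyone else plays zero. This proves the theorem for effectively open sets.

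\subsubsection{General open sets}
Let $B_1,B_2,\ldots$ be an effective list of all rational open balls in $\rr^k$. Let $A_l$ be the set of $\alpha\in\rr$ for which the fractional part of $4^{l-1}\alpha$ lies in $(\frac14,\frac34)$. The set $\widetilde\OO=\bigcup_lB_l\times A_l$ is effectively open in $\rr^{k+1}$, so the theorem holds for it.

Given an open set $\OO$, put $\alpha=\sum_{l:\,B_l\subseteq\OO}2\cdot4^{-l}$. The fractional part of $4^{l-1}\alpha$ lies in $[\frac12,\frac23]$ if $B_l\subseteq\OO$, and in $[0,\frac16]$ otherwise. Hence $(\theta,\alpha)\in\widetilde\OO$ if and only if $\theta\in\OO$. Fixing the last parameter at $\alpha$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:converse}}
The argument is an approximation by finitely described strategies, in the spirit of \cite{saldi}. Call a rule \emph{simple} if it is continuous, compactly supported, and obtained by multilinear interpolation of rational values on a rational cubic grid. Simple rules are dense in $L^2$ of every probability measure on a Euclidean space.

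Take any admissible strategy and replace its rules by simple ones in the order $n,n-1,\ldots,1$. When $g^i$ is replaced, the later rules are already bounded and continuous. If simple rules converge to $g^i$ in $L^2$ of the law of $Z^i$, the later actions therefore converge in probability and in $L^2$. So each replacement can be made with an arbitrarily small change of cost, and $\JJ^*$ is the infimum over simple strategies.

The cost of a simple strategy is a quadratic polynomial in $\theta$. For rational data its coefficients can be computed to any accuracy, because the actions are explicit bounded Lipschitz functions of $\Xi$. Thus $\{\theta:\JJ^*<c\}$ is a union of strict sublevel sets of such polynomials, which proves part 1.

The cost of a linear strategy in a rational team is a polynomial in the gains with rational coefficients. Tarski's decision procedure for the real field \cite{tarski} decides whether this polynomial has a minimum and, if so, computes it. If there is no minimum, no linear strategy is optimal. Otherwise, search for a simple strategy with strictly smaller cost. The search ends exactly when no linear strategy is optimal. \qed

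\subsection{Discussion}
Theorem \ref{thm:team} gives regions of linear optimality that no finite system of polynomial inequalities describes.

\begin{examp}
The complement of the Mandelbrot set is effectively open, since it consists of the complex numbers $\theta$ for which some iterate of $0$ under $z\mapsto z^2+\theta$ has modulus greater than $2$. So there is an LQG team with integer coefficients and two real parameters in which a linear strategy is optimal exactly on the Mandelbrot set. With one parameter, the same holds for the middle-thirds Cantor set.
\end{examp}

Three further observations place the result.

\begin{enumerate}
\item Partial nestedness and Assumption \ref{as:team} can be checked from the matrices of the team. By Corollary \ref{cor:undec} and Theorem \ref{thm:converse}, the rational teams with a linear optimal strategy are not recursively enumerable. Every recursively enumerable list of decidable sufficient conditions therefore misses infinitely many of them. The failure of linear optimality, on the other hand, always has a finite certificate.

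\item The optimal cost in Theorem \ref{thm:team} is continuous at $\rho=0$, since it lies in $[0,\rho]$. What fails at a positive price is exact linear optimality, together with every multiplicative guarantee for linear strategies.

\item The strategies in Claim \ref{cl:complete} use large actions that cancel in the cost. Suppose we add $\epsilon\,\ee\sum_{i\notin\mathcal{S}}|U^i|^2$ with $\epsilon>0$, which makes the cost strictly convex. The best affine cost is still $\kappa$, and it is still the optimal cost for $\theta\notin\OO$. For $\theta\in\OO$, it is beaten once $\epsilon$ is small enough. Hence it is undecidable whether linear strategies are optimal in these strictly convex teams \emph{for all} $\epsilon>0$. We do not prove undecidability for a fixed $\epsilon$.
\end{enumerate}

\section{Near Substitutability in Decentralized LQG Control}\label{sec:control}

The substitutability assumption of \cite{an} for control problems requires more than we arranged in Section \ref{sec:team}: every controller must be able to reproduce the effect of all the others. We show that an arbitrarily small effort cost has the same consequences in this setting.

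\subsection{System Model and Information Structure}
There are $n$ controllers and a time-invariant system
\begin{equation}
X_{t+1}=AX_t+\sum_{i=1}^nB^iU^i_t+W_t,\qquad Y^i_t=C^iX_t+V^i_t .
\end{equation}
The initial state, the $W_t$ and the $V_t=\VVEC(V^1_t,\ldots,V^n_t)$ are independent zero-mean Gaussian vectors whose covariances may be singular. Controller $i$ chooses $U^i_t$ as a function of its own observations up to time $t$ and its own earlier actions. As before, actions are square integrable. Let $U_t=\VVEC(U^1_t,\ldots,U^n_t)$ and $N=[N^1\ \cdots\ N^n]$.

\begin{pb}\label{pb:control}
Given a positive semidefinite matrix $R$ and a price $\rho\geq0$, minimize
\begin{equation}\label{eq:ccost}
\ee\Big[\sum_{t=1}^T\big(|MX_t+NU_t|^2+\rho\,U_t^{\tp}RU_t\big)\Big].
\end{equation}
\end{pb}

\subsection{Substitutability Assumption}

\begin{assum}\label{as:control}
$B^1=\cdots=B^n$ and $N^1=\cdots=N^n$.
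\end{assum}

Apart from the effort term, the actions then enter only through their sum. This is a special case of \cite[Assumption 3]{an}.

\subsection{A Centralized Problem}

\begin{pb}\label{pb:central}
Minimize \eqref{eq:ccost} when the controllers share all their observations and past actions.
\end{pb}

For $\rho=0$, \cite[Theorem 2]{an} gives linear strategies in Problem \ref{pb:control} that attain the optimal cost of Problem \ref{pb:central}.

\subsection{Main Results}

\begin{theo}\label{thm:control}
Let $\OO\subseteq\rr^k$ be open. There is a family of systems satisfying Assumption \ref{as:control}, with $T=3$, $W_t=0$, $V_t=0$ and a singular diagonal matrix $R\succeq0$, in which $M$ is affine in $\theta\in\rr^k$ and all other data are fixed, with the following properties. For every $\rho>0$, with $\kappa'=\rho/(\rho+n-1)$:
\begin{enumerate}
\item For every $\theta$, the least cost of an affine strategy in Problem \ref{pb:control} is $\kappa'$, and a linear strategy attains it. The optimal cost of Problem \ref{pb:central} is $0$.
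\item If $\theta\notin\OO$, the optimal cost of Problem \ref{pb:control} is $\kappa'$.
\item If $\theta\in\OO$, the optimal cost of Problem \ref{pb:control} is $0$ and is not attained.
\end{enumerate}
If $\OO$ is effectively open, all coefficients can be taken to be integers.
\end{theo}

Choosing $\OO$ as in the proof of Corollary \ref{cor:undec} gives the following.

\begin{cor}
Fix $\rho>0$. For Problem \ref{pb:control} with integer data, $T=3$ and Assumption \ref{as:control}, it is undecidable whether a linear strategy is optimal, whether an optimal strategy exists, and whether the optimal cost equals that of Problem \ref{pb:central}.
\end{cor}

\subsection{Proof of Theorem \ref{thm:control}}
As in the last step of Section \ref{sec:proof}, it suffices to treat effectively open sets. Number the members of the network $1,\ldots,n-1$ and give the estimator the number $n$. Controller $i$ will play the role of member $i$. Its action $U^i_t\in\rr^n$ has a component $U^{ij}_t$ for every member $j$. Put $\bar U_t=\sum_iU^i_t$.

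The state has three blocks, with $X^a_t\in\rr^3$ and $X^b_t,X^c_t\in\rr^{3+n}$, and evolves as
\[
X^a_{t+1}=0,\qquad X^b_{t+1}=\VVEC(X^a_t,\bar U_t),\qquad X^c_{t+1}=X^b_t .
\]
Initially $X^a_1=\Xi=\VVEC(x,y,v)$ and the other blocks are zero. Therefore
\[
X^b_2=X^c_3=\VVEC(\Xi,\bar U_1),\qquad X^b_3=\VVEC(0,\bar U_2),\qquad X^c_2=0 .
\]

Controller $i$ observes the linear form that defines the observation of member $i$. The form is applied to $X^a_t$ for a first-stage member, to $X^b_t$ for a second-stage member, and to $X^c_t$ for the estimator. Every controller $i<n$ also observes the first coordinate of $X^c_t$, and so learns $x$ at time $3$.

The vector $MX_t+NU_t$ has one row for each residual. That row is $w$ times the residual, with first-stage actions read from $X^c_t$ and second-stage actions read from $X^b_t$. One more row is the first coordinate of $X^c_t$ minus the $n$th coordinate of $\bar U_t$. Assumption \ref{as:control} holds. The effort matrix is defined by
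\[
U_t^{\tp}RU_t=w^2\sum_{j<n}\ \sum_{i\neq j}(U^{ij}_t)^2+\sum_{i<n}(U^{in}_t)^2 .
\]

Consider any control strategy. For a member $j$ of stage $t\in\{1,2\}$, set
\[
g^j(Z^j)=U^{jj}_t,\qquad E^j=\sum_{i\neq j}U^{ij}_t .
\]
This defines a play. Indeed, at time $t$ controller $j$ has seen nothing random except $Z^j$, and all actions at time $1$ are functions of $(x,y)$. Likewise $U^{nn}_3=h([\Gamma]_x+v)$ for some $h$. If the control strategy is affine, so are these rules.

The residual rows at time $3$ contribute $w^2$ times the second moments of the residuals. By the Cauchy--Schwarz inequality, the effort terms with $j<n$ contribute at least $\frac{\rho w^2}{n-1}\sum_j\ee[(E^j)^2]$. By \eqref{eq:price}, the last row and the effort terms with $j=n$ at time $3$ contribute at least $\kappa'\,\mathrm{err}(h)$. All other terms are nonnegative, and $\kappa'\le\min\{1,\rho/(n-1)\}$. Hence the cost is at least
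\[
\kappa'\big(\mathrm{err}(h)+w_0\VV\big).
\]
By Lemma \ref{lem:exact}, the cost is always positive, and it is at least $\kappa'$ if the strategy is affine or $\theta\notin\OO$.

The linear strategy with $U^{in}_3=x/(\rho+n-1)$ for $i<n$, and all other components zero, costs exactly $\kappa'$. If $\theta\in\OO$, let each controller use only its own component, and only at its own time $1$, $2$ or $3$, following Claim \ref{cl:complete}. The cost is then $w^2\VV+\mathrm{err}(h)$, which can be made arbitrarily small. In Problem \ref{pb:central}, taking $U^{nn}_3=x$ and all other components zero gives cost zero. \qed

\section{Concluding Remarks}
Exact substitutability guarantees linear optimality. Once substitution has a positive price, the region of linear optimality can be any closed set, and the existence of a linear optimal strategy in a finite LQG team is $\Pi^0_1$-complete. The known sufficient conditions therefore cannot be completed to an effective characterization.

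Our teams are large, and the weight $w$ comes from an argument by contradiction, so we give no numerical value for it. The cost is not strictly convex and the members share their observation noise. We leave open whether linear optimality is decidable for strictly convex costs with independent observation noises, and how many members undecidability requires.

\appendices

\section{Proof of Claim \ref{cl:complete}}\label{app:complete}
Take a solution $a_1,\ldots,a_r$ from part 1 of Lemma \ref{lem:arith}. Fix $\tau>0$ and $\Gamma>0$, and let $\sigma\to\infty$. Assign to the other registers the values
\[
K=\sigma^{2d+10},\quad K_0=\sigma K,\quad K_j=a_jK\ \ (j\ge1),\quad G_l=\tau\sigma^l .
\]
For an equation $e$ of the form $a_ia_j=a_l$, set $P_e=a_jL$ and $P'_e=a_lL$. Let $\Delta=\sigma^{-2}$, let $Q(z)=\Delta\lfloor z/\Delta+\frac12\rfloor$, and let $f(z)=z-Q(z)$. The function $f$ has period $\Delta$ and $|f|\le\Delta/2$. The members play
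\[
[\beta]_z=\beta z,\qquad F_z=f(z),\qquad\am{\beta}_z=\beta f(z).
\]
Below, $Z$ denotes the observation of the member introduced by a test.

In (T1) and (T5) that member plays $\beta Z$, and its residual is zero. The residuals in (T2) are zero. The three other residuals in (T5) are $O(1/\sigma)$.

In each test $\mathsf{M}_j(\beta,\beta')$ we have $\beta'=\beta K_j/K$ and $\beta=O(L)$. The member plays $\beta Z/K$, and its residual $\beta v/K$ tends to zero in $L^2$. In (T4) it plays $\tau Z/K_0$, and its residual $\tau(\beta y+v)/K_0$ also tends to zero.

In (T6) we have $Z=G_3Q(x)+v$, and the member plays $LQ(Z/G_3)$. Its residual is $LQ(v/G_3)$. This vanishes if $|v|<\tau\sigma/2$, and its modulus is always at most $2\sigma^{d+2}|v|$. So it tends to zero in $L^2$.

In the first group of tests in (T7), $Z=K(x+aQ(y))+v$ with $a\in\zz$. The member plays $Lf(Z/K)=Lf(x+v/K)$. Its residual is $Lv/K$ unless $x$ lies within $|v|/K$ of a jump of $f$. Given $v$, that event has probability at most $C|v|/(K\Delta)$, and the modulus of the residual never exceeds $L\Delta$. The second moment is therefore at most
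\[
\frac{L^2}{K^2}+\frac{CL^2\Delta}{K}=\frac{\tau^2}{K}+\frac{C\tau^2}{\sigma^2}\longrightarrow0 .
\]
The last test in (T7) is symmetric.

In (T8) the member plays $\Gamma Z/\tau$, with residual $\Gamma v/\tau$. The estimator divides its observation by $\Gamma$. Hence $\VV+\mathrm{err}(h)\to\Gamma^2/\tau^2+1/\Gamma^2$. Taking $\tau=\Gamma^2$ and $\Gamma$ large proves the claim. \qed

\section{Proof of Claim \ref{cl:linear}}\label{app:linear}
We use a Gaussian version of the linearity test of \cite{blr}.

\begin{lem}\label{lem:blr}
Let $T(x,v)=g_1(x)+g_2(v)-g_3(x+v)$ satisfy $\|T\|\le\delta<\infty$. Then there are numbers $b,c_1,c_2$ with $\|g_1(x)-bx-c_1\|\le C\delta$ and $\|g_2(v)-bv-c_2\|\le C\delta$.
\end{lem}

\begin{proof}
We first check local integrability. Given $m>0$, choose $m'$ so that the subset of $[-m-1,m+1]$ on which $|g_2|>m'$ or $|g_3|>m'$ has length at most $\frac14$. For $|s|\le m$, the set of $t\in[0,1]$ with $|g_2(t)|\le m'$ and $|g_3(s+t)|\le m'$ has length at least $\frac12$. Hence $|g_1(s)|\le2m'+2\int_0^1|T(s,t)|\,dt$, and $g_1$ is locally integrable. So is $g_2$, by symmetry, and then so is $g_3$.

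Fix a smooth, compactly supported probability density $\chi$ and set
\[
\psi(s)=\int g_3(s+t)\chi(t)\,dt,\quad T_0(s)=\int T(s,t)\chi(t)\,dt,\quad T_1(s)=\int T(s,t)\chi'(t)\,dt .
\]
The Cauchy--Schwarz inequality gives $\|T_0(x)\|+\|T_1(x)\|\le C\delta$. The function $\psi$ is smooth and, with $b=-\int g_2\chi'$, we have almost everywhere
\[
T_0=g_1+\textstyle\int g_2\chi-\psi,\qquad T_1=\psi'-b .
\]
The Gaussian Poincar\'e inequality states that $\var\phi(x)\le\ee[\phi'(x)^2]$ for absolutely continuous $\phi$ \cite{chernoff}. Applied to truncations of $\phi$, it also shows that the variance is finite whenever the right side is. Taking $\phi(s)=\psi(s)-bs$ gives the bound for $g_1$.

In the same way, $g_2(v)$ is within $C\delta$ of $b'v+c_2$ for some $b',c_2$. Then $bx+b'v$ is within $C\delta$ of a function of $x+v$. Its conditional variance given $x+v$ is $(b-b')^2/2$, so $|b-b'|\le C\delta$.
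\end{proof}

Each perturbation has norm at most $\sqrt\VV$. So Lemma \ref{lem:blr} applies, with $\delta=4\sqrt\VV$, to the rules in each of the two tests (T1). The first test gives a common slope for $[\beta]_x$ and $[\beta]_v$, and the second gives a common slope for $[\beta]_y$ and $[\beta]_v$. Both slopes are within $C\sqrt\VV$ of $\ee[v[\beta]_v]$, and the first is also within $C\sqrt\VV$ of $\ee[x[\beta]_x]$. This proves Claim \ref{cl:linear}. \qed

\section{Proof of Claim \ref{cl:sound}}\label{app:sound}
Suppose the claim is false. Then there is a sequence of parameters and plays with $\VV\to0$ and $|G_0|\geq1$, in each term of which either $\theta\notin\OO$ or all rules are affine. We suppress the index of the sequence. Limits are taken along it, and ``eventually'' means for all sufficiently late terms. We will show that eventually $\theta\in\OO$ and some rule is not affine.

Write $S\simeq S'$ if $S-S'-c\to0$ in probability for some sequence of constants $c$. Claim \ref{cl:linear} gives $[\beta]_z\simeq\beta z$. For functions $S,T$ of $(x,y)$, say that $T$ is \emph{predictable from} $S$ if $\phi(S+v)-T\to0$ in probability for some sequence of functions $\phi$. By \eqref{eq:test}, this holds for the tests in (T3), (T4), (T6) and (T7). We use two facts.

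\begin{itemize}
\item[(F1)] Let $S,S',T,T'$ be functions of $(x,y)$ with $S\simeq S'$ and $T\simeq T'$. If $T$ is predictable from $S$, then $T'$ is predictable from $S'$.
\item[(F2)] Let $\Xi'$ be obtained from $\Xi=(x,y,v)$ by adding a constant vector of length at most $4$, or by adding to one coordinate a function of the other two with modulus at most $4$. Then $\pp(\Xi'\in\mathcal{A})\le e^8\,\pp(\Xi\in\mathcal{A})^{1/2}$ for every Borel set $\mathcal{A}$.
\end{itemize}

For (F1), the total variation distance between the laws of $(x,y,S+v)$ and $(x,y,S'+c+v)$ is at most $\ee\min\{1,|S-S'-c|\}$, which tends to zero, and constants can be absorbed into $\phi$. For (F2), the density of the law of $\Xi'$ with respect to that of $\Xi$ has second moment at most $e^{16}$, and we apply the Cauchy--Schwarz inequality.

\subsection*{Step 1: The gains satisfy the basic equations}
Suppose that $\lambda_1x+\lambda_2y$ is predictable from $\mu_1x+\mu_2y$. Then for all sequences of numbers $s,t$,
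\begin{equation}\label{eq:lin}
\max\{|s|,\ |t|,\ |\mu_1s+\mu_2t|\}\le1\quad\Longrightarrow\quad\lambda_1s+\lambda_2t\to0 .
\end{equation}
Indeed, shifting $\Xi$ by $(s,t,-\mu_1s-\mu_2t)$ preserves the observation and changes the target by $\lambda_1s+\lambda_2t$. By (F2), the prediction error tends to zero in probability both before and after the shift.

For a test $\mathsf{M}_j(\beta,\beta')$, (F1) shows that $\beta x+\beta'y$ is predictable from $Kx+K_jy$. Taking $(s,t)=(1/(1+|K|),0)$ in \eqref{eq:lin} gives $\beta=o(1+|K|)$. The case $\beta=G_0$ shows that $|K|\to\infty$, so we may define
\[
a_j=K_j/K\quad(0\le j\le r),\qquad\sigma=|a_0| .
\]
Taking $(s,t)=(-a_j,1)/(1+|a_j|)$ as well, we find that every test $\mathsf{M}_j(\beta,\beta')$ satisfies
\begin{equation}\label{eq:scale}
\beta=o(|K|),\qquad\beta'=a_j\beta+o(1+|a_j|).
\end{equation}

In (T4), $G_0x$ is predictable from $K_0x+\beta y$. When $\beta\ne0$, take $(s,t)=(\beta,-K_0)/(|\beta|+|K_0|)$. Since $|G_0|\geq1$, this gives $\beta=o(|K_0|)$. Therefore
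\begin{equation}\label{eq:size}
\sigma\to\infty,\qquad a_j=o(\sigma)\quad(1\le j\le r).
\end{equation}
Applying \eqref{eq:scale} to the tests $\mathsf{M}_0(G_l,G_{l+1})$ now gives
\begin{equation}\label{eq:ladder}
|G_l|=(1+o(1))\,|G_0|\,\sigma^l\quad(0\le l\le d+5),\qquad\sigma^{d+4}=o(|K|).
\end{equation}

For an equation $e$ of the form $a_ia_j=a_l$, the three tests in (T3) give $P_e=a_jL+o(\sigma)$, $P'_e=a_iP_e+o(\sigma)$ and $P'_e=a_lL+o(\sigma)$. Hence $a_ia_j-a_l=o(\sigma^2/|L|)$. Next, multiply each residual in (T2) by $x$, take expectations and divide by $K$. This shows that the other basic equations, and the relations $a_j=\theta_j$ for $1\le j\le k$, hold to within $\sqrt\VV/|K|$. By \eqref{eq:ladder}, all these errors are eventually at most $\sigma^{-d}$. To apply Lemma \ref{lem:arith}, it remains to show that the $a_j$ with $j\in\II$ are close to integers.

\subsection*{Step 2: The quantization errors}
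Fix $z\in\{x,y\}$ and a register $\beta$. The rule $g$ of the corresponding test in (T5) satisfies $g(F_z+v)\simeq\am{\beta}_z+\beta v$. Subtracting $\beta(F_z+v)$ from both sides shows that $\am{\beta}_z-\beta F_z$ is predictable from $F_z$. Since $F_z$ is a residual, $F_z\simeq0$. By (F1), $\am{\beta}_z-\beta F_z$ differs from a function of $v$ by a quantity that tends to zero in probability. It is independent of $v$, so fixing a suitable value of $v$ gives $\am{\beta}_z\simeq\beta F_z$.

In each term of the sequence, let $\beta^*$ be a register whose gain has the largest modulus. Let $f_z$ be the rule of $\am{\beta^*}_z$ divided by $\beta^*$, and put $Q_z(s)=s-f_z(s)$. Then $\beta^*F_z\simeq\beta^*f_z(z)$. Multiplying by $\beta/\beta^*$, which has modulus at most one, gives
\begin{equation}\label{eq:rem}
\am{\beta}_z\simeq\beta f_z(z),\qquad[\beta]_z-\am{\beta}_z\simeq\beta Q_z(z)\qquad\text{for every register }\beta .
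\end{equation}

\subsection*{Step 3: Transfer of periods}
Put $\eta=1/|L|$ and $\delta=e^{-20}$. Call a number $p\in[-4,4]$ a \emph{period} of $f_z$ if
\[
\pp\big(|f_z(z+p)-f_z(z)|>\eta\big)\le\delta .
\]
The next lemma needs a shift that works only half of the time and returns a period. This keeps error probabilities from accumulating when periods are combined many times.

\begin{lem}\label{lem:transfer}
Let $a=1$, or let $a=a_j$ with $j\in\II$. Eventually the following holds for all $p\in[-4,4]$ and $t\geq0$ with $|a|(|p|+t)\le4$. If
\[
\pp\big(|f_y(y+p)-f_y(y)|\le t\big)\geq\tfrac12 ,
\]
then $f_x$ has a period within $|a|t$ of $ap$. For $a=1$, the same holds with $x$ and $y$ exchanged.
\end{lem}

\begin{proof}
By (T7), \eqref{eq:rem} and (F1), $Lf_x(x)$ is predictable from $K(x+aQ_y(y))$. Let $\mathcal{A}\subset\rr^3$ be the set on which the prediction error exceeds $\frac12$ in modulus. Its probability $\epsilon$ tends to zero and does not depend on $p$ or $t$.

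Let $\mathcal{Y}$ be the set of values of $y$ with $|f_y(y+p)-f_y(y)|\le t$. Put $s(y)=a\big(Q_y(y+p)-Q_y(y)\big)$ on $\mathcal{Y}$, and $s(y)=0$ elsewhere. On $\mathcal{Y}$ we have $|s(y)-ap|\le|a|t$ and $|s(y)|\le4$, and the two points
\[
(x,\ y+p,\ v)\qquad\text{and}\qquad(x+s(y),\ y,\ v)
\]
produce the same observation. If neither lies in $\mathcal{A}$, then $|f_x(x+s(y))-f_x(x)|\le\eta$. By (F2),
\[
\pp\big(y\in\mathcal{Y},\ |f_x(x+s(y))-f_x(x)|>\eta\big)\le2e^8\sqrt\epsilon .
\]
Since $\pp(y\in\mathcal{Y})\geq\frac12$, some fixed value $y_0\in\mathcal{Y}$ has conditional failure probability at most $4e^8\sqrt\epsilon$. Eventually this is at most $\delta$, and then $s(y_0)$ is the required period. The last test in (T7) gives the exchanged statement.
\end{proof}

\subsection*{Step 4: The set of periods}
Let $\PP$ be the set of periods of $f_x$. It contains $0$. We show that eventually it has four properties.

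\begin{itemize}
\item[(P1)] If $p,p'\in\PP$ and $|p-p'|\le2$, then $\PP$ has an element within $3\eta$ of $p-p'$.
\item[(P2)] If $p\in\PP$, $|p|\le2/\sigma$ and $j\in\II$, then $\PP$ has an element within $2|a_j|\eta$ of $a_jp$.
\item[(P3)] $\PP$ has an element in $[\frac1{2\sigma},\frac3{2\sigma}]$.
\item[(P4)] No $p\in\PP$ satisfies $2\eta<|p|\le1/|G_3|$.
\end{itemize}

For (P1), we have $|f_x(x+p)-f_x(x+p')|\le2\eta$ except with probability at most $2\delta$. Shifting $x$ by $-p'$ and using (F2), we get $|f_x(x+p-p')-f_x(x)|\le2\eta$ except with probability at most $e^8\sqrt{2\delta}<\frac12$. Lemma \ref{lem:transfer} gives a period of $f_y$ within $2\eta$ of $p-p'$. A second application, with $a=1$ and $t=\eta$, gives a period of $f_x$ within a further distance $\eta$.

For (P2), Lemma \ref{lem:transfer} first gives a period of $f_y$ within $\eta$ of $p$. Apply the lemma to that period with $a=a_j$ and $t=\eta$. Its size condition holds by \eqref{eq:size} and \eqref{eq:ladder}.

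For (P3), recall that $\am{G_1}_y$ is a residual. By \eqref{eq:rem} and \eqref{eq:ladder}, $\sigma f_y(y)\simeq0$. By (F2), $\sigma\big(f_y(y+1/\sigma)-f_y(y)\big)\to0$ in probability. Apply Lemma \ref{lem:transfer} with $a=1$, $p=1/\sigma$ and $t=1/(2\sigma)$.

For (P4), test (T6), \eqref{eq:rem} and (F1) show that $LQ_x(x)$ is predictable from $G_3Q_x(x)$. Let $\mathcal{A}$ be the set on which this prediction error exceeds $\frac12$ in modulus. Let $p\in\PP$ with $|p|\le1/|G_3|$, and put $q(x)=Q_x(x+p)-Q_x(x)$. With probability at least $1-\delta$ we have $|q(x)-p|\le\eta$, and then $|G_3q(x)|\le2$. The points
\[
(x+p,\ y,\ v)\qquad\text{and}\qquad(x,\ y,\ v+G_3q(x))
\]
produce the same observation. Apply (F2), setting the second shift to zero where $|q(x)-p|>\eta$. Eventually, and uniformly in $p$, there is an outcome with $|q(x)-p|\le\eta$ for which neither point lies in $\mathcal{A}$. At that outcome $|Lq(x)|\le1$, so $|p|\le2\eta$.

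\subsection*{Step 5: Conclusion}
By \eqref{eq:ladder}, eventually $2\eta<1/|G_3|<1/(2\sigma)$. If $f_x$ were affine, $\PP$ would be an interval containing $0$, which contradicts (P3) and (P4). So eventually the rule of $\am{\beta^*}_x$ is not affine.

Let $\Delta=\inf\{|p|:p\in\PP,\ |p|>2\eta\}$. By (P3) and (P4), $1/|G_3|\le\Delta\le3/(2\sigma)$. Choose $b\in\PP$ with $\Delta\le|b|\le1.1\Delta$. Fix $j\in\II$ and let $\nu$ be an integer nearest to $a_j$.

Call a real number \emph{$m$-close} if it is within $m\eta$ of an element of $\PP$. By (P1), if $u$ is $m$-close, $u'$ is $m'$-close and $|u-u'|+(m+m')\eta\le2$, then $u-u'$ is $(m+m'+3)$-close. The size condition eventually holds in all the uses below, because $|b|\le2/\sigma$, $|a_j|+|\nu|=o(\sigma)$ and $\sigma\eta\to0$.

Starting from $0$ and repeatedly subtracting $b$ shows that $-|\nu|b$ is $3|\nu|$-close. Subtracting this number from $0$ if necessary shows that $\nu b$ is $(3|\nu|+3)$-close. By (P2), $a_jb$ is $2|a_j|$-close. So $(a_j-\nu)b$ is $(2|a_j|+3|\nu|+6)$-close. By \eqref{eq:size}, eventually there is therefore $p\in\PP$ with
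\[
|p-(a_j-\nu)b|\le\sigma\eta .
\]
Since $\sigma\eta=o(1/|G_3|)$, we have $|p|\le0.55\Delta+\sigma\eta<\Delta$ eventually. The definition of $\Delta$ forces $|p|\le2\eta$. Hence, eventually,
\[
|a_j-\nu|\le\frac{(\sigma+2)\eta}{\Delta}\le(\sigma+2)\frac{|G_3|}{|G_{d+5}|}\le\sigma^{-d}.
\]
Together with Step 1, this verifies the hypotheses of part 2 of Lemma \ref{lem:arith} with $s=\sigma$. So eventually $\theta\in\OO$ and some rule is not affine, which contradicts the choice of the sequence. \qed

\end{document}
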